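# A Polynomial-Time Approximation Scheme for Unsplittable Capacitated Facility Location with Uniform Capacities in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Unsplittable Capacitated Facility Location Problem (UCFLP), each client must send its whole demand to a single open facility of bounded capacity. For uniform capacities in the Euclidean plane, Behsaz, Salavatipour and Svitkina showed how to get within a factor $1+\epsilon$ of the optimal cost, with overload $1+\epsilon$, in quasi-polynomial time. They asked for a polynomial-time scheme. We give a randomized one, in the plane and also in three-dimensional space. More generally, for uniform capacities and fixed $\epsilon>0$ and $d\ge3$, we obtain a $(1+\epsilon,1+\epsilon)$-approximation in $\mathbb R^d$ in time $2^{O((\log n)^{(d-1)/2})}$ times a polynomial. The previous bound was $2^{O((\log n)^d)}$. Demands and opening costs are arbitrary. If the demands come from a fixed finite set of fractions of the capacity, no overload is needed. The main idea is that the flow of a near-optimal solution across a random dissection can be predicted from a solution already in hand. The prediction errors are controlled by martingale increments, so $O(\sqrt{\log n})$ portals per direction suffice.

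**Keywords** Approximation schemes · Capacitated facility location · Unsplittable demands · Random dissections

## 1 Introduction

An instance of the Unsplittable Capacitated Facility Location Problem (UCFLP) with uniform capacities consists of clients $j$ with demands $d_j\in(0,1]$ and facilities $i$ with opening costs $f_i\ge0$, all located in a metric space. A solution opens some facilities and assigns every client to one of them, so that no facility receives more than one unit of demand. It pays the opening costs and, for each client, $d_j$ times the distance to its facility.

Deciding feasibility already contains bin packing, so the standard goal is an *$(\alpha,\beta)$-approximation*. This is a solution whose loads are at most $\beta$ and whose cost is at most $\alpha$ times that of the best solution with loads at most 1. Shmoys, Tardos and Aardal [16] gave the first such algorithm. Bateni and Hajiaghayi [4], motivated by content distribution networks, obtained a $(1+\epsilon,1+\epsilon)$-approximation on trees and hence an $(O(\log n),1+\epsilon)$-approximation in general metrics.

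Behsaz, Salavatipour and Svitkina [5] gave constant-factor algorithms with overloads $3/2$ and $4/3$. For Euclidean instances they gave a $(1+\epsilon,1+\epsilon)$-approximation with running time $n^{O(\log n/\epsilon)}$ in the plane and $n^{O((\log n/\epsilon)^{d-1})}$ in $\mathbb R^d$. Their paper ends by asking whether the Euclidean scheme can be made polynomial. The obstacle they identify is that the known way to reduce the number of portals [14] sends clients to other open facilities, which capacities forbid. To our knowledge their running time has not been improved.

### 1.1 Related Work

Without capacities, approximation schemes in fixed dimension are due to Arora, Raghavan and Rao [3], building on Arora's dissection [2], to Kolliopoulos and Rao [14], to Friggstad, Rezapour and Salavatipour [12], and to Cohen-Addad, Feldmann and Saulpic [9].

With capacities, the closest result is by Cohen-Addad [8]. For $k$-median with uniform capacities and *unit* demands, he gave a polynomial-time scheme in the plane and a quasi-polynomial scheme in doubling metrics. Cheng, Mo and Ding [7] recently obtained constant factors in low dimension using $(1+\epsilon)k$ centers, and they note that the plane remains the only case with a polynomial-time scheme. With unit demands the assignment is a flow problem. In the UCFLP it is a packing problem, even when the open facilities are given.

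We use several known ideas. The client types come from [4, 5]. Guiding a dissection by a reference solution comes from [8, 9], and repeating this $O(\log\log n)$ times comes from [8]. Lemma 2 is the proximity argument of Cook, Gerards, Schrijver and Tardos [10]. Our treatment of sparse faces is a relative of Arora's patching analysis [2]. Summing squared deviations over scales is familiar from Jones's traveling salesman theorem [13]. Lemma 3 was suggested by the structure theory of measures that satisfy a linear differential constraint [1, 11]. The multiscale code in Lemma 8 follows the entropy estimates of Birman and Solomyak [6].

### 1.2 Our Results

Let $n$ be the number of clients and facilities. All input numbers are rational, and the instance is assumed to be feasible.

**Theorem 1** *Fix $d\ge3$ and $\epsilon>0$. A randomized algorithm finds, with probability at least $1/2$, a $(1+\epsilon,1+\epsilon)$-approximation for the UCFLP with uniform capacities in Euclidean $\mathbb R^d$. Its running time is $2^{O((\log n)^{(d-1)/2})}$ times a polynomial in the input length. The constant in the exponent depends on $d$ and $\epsilon$.*

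**Corollary 1** *For every fixed $\epsilon>0$, the UCFLP with uniform capacities in Euclidean $\mathbb R^2$ or $\mathbb R^3$ has a randomized polynomial-time $(1+\epsilon,1+\epsilon)$-approximation algorithm.*

**Corollary 2** *If all demands belong to a fixed finite subset of $(0,1]$, then Theorem 1 and Corollary 1 hold with no violation of capacities.*

Here is the idea. A quadtree has $h=O(\log n)$ levels. With $m$ portals per direction, the usual analysis loses a $1/m$ fraction of the cost on each level, which forces $m\approx h$. Suppose, however, that we hold a solution whose cost is spread over space by a known measure $\nu$. Where the cost of the optimum is locally at most a constant times $\nu$, the averages of its flow relative to $\nu$ behave like a bounded martingale as we descend the tree. The increments over $h$ levels have total size $O(\sqrt h)$, and only the increments need to be encoded. So $m\approx\sqrt h$ suffices. A face then takes $O(m^{d-1})$ bits, which is $O(\log n)$ for $d=3$.

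Two things stand in the way. The optimum may be locally much more expensive than $\nu$. We show that it can then be replaced there by a solution with few, long edges. Also, the flow through one particular hyperplane may be far from its local average. We correct this by letting facilities near the hyperplane choose their side at random.

Section 2 reduces Theorem 1 to a single improvement step. Section 3 deals with the first obstacle. Section 4 deals with the second and gives the dynamic program. Section 5 discusses what remains.

Throughout, $d\ge3$, $1/\epsilon\ge10$ is an integer, and logarithms are binary. Constants in $O(\cdot)$ may depend on $d$ and $\epsilon$, and those in $O_d(\cdot)$ depend only on $d$. We may take $n$, and hence $h$, larger than any such constant, and $o(\cdot)$ refers to $h\to\infty$. Euclidean lengths are computed to polynomially many bits, and we ignore the resulting error.

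## 2 Reduction to an Improvement Step

### 2.1 Client Types and Plans

An instance is *rounded* if the following hold for some $h=\Theta(\log n)$ and some integer $D=2^{O(h)}$.

- All coordinates lie in $\{\frac12,\frac32,\dots,2^h-\frac12\}$.
- Every *large* demand (greater than $\epsilon$) is a multiple of $\epsilon^2$.
- Every other demand, called *small*, is a positive multiple of $\epsilon/D$.

Let $\omega_1,\dots,\omega_{k-1}$ be the possible large demands, and put $\omega_k=\epsilon$. Then $k=O(1)$. A large client of demand $\omega_\alpha$ is represented by the unit vector $\mathbf e_\alpha\in\mathbb R^k$, and a small client by $(d_j/\epsilon)\mathbf e_k$. We call the last coordinate *sand*. Write $|a|=\sum_\alpha\omega_\alpha|a_\alpha|$ for $a\in\mathbb R^k$, and let $\Lambda=\mathbb Z^{k-1}\times\frac1D\mathbb Z$.

**Definition 1** Given *allowances* $U_i\ge0$, a *plan* gives each facility a *pattern* $z_i\in\mathbb Z_{\ge0}^k$ with $|z_i|\le1+5\epsilon$ and a *spill* $u_i\in\frac1D\mathbb Z$ with $\epsilon u_i\le U_i$. It assigns the large clients whole and splits the small clients in multiples of $\mathbf e_k/D$, so that facility $i$ receives exactly $z_i+u_i\mathbf e_k$. Its cost is the service cost plus $\sum_{z_i\ne0}f_i$. We write $\mathrm{OPT}_0$ for the least cost of a plan with all allowances zero.

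**Lemma 1** *In polynomial time we can decide whether a plan with zero allowances exists and, with probability $1-2^{-n}$, find one of cost $O(h)\mathrm{OPT}_0$.*

*Proof* We follow [4]. The tree metric of a randomly shifted quadtree dominates the Euclidean metric and has expected stretch $O(h)$. On the tree, the service cost is determined by the net vector leaving each cube. This vector has $2^{O(h)}$ possible values, so dynamic programming finds an optimal plan. Repeat $n$ times and keep the best. □

Call this the *initial plan*, and call the facilities with a nonzero pattern in it *anchors*. Put
$$\delta=\frac{\epsilon}{4\lceil2\log h\rceil}.$$
Sections 3 and 4 prove the following.

**Theorem 2** *Suppose the initial plan costs $O(h)\mathrm{OPT}_0$. Let $P^0$ be a plan with allowances at most $\epsilon$, and let $S=\mathrm{cost}(P^0)+\mathrm{OPT}_0$. A randomized algorithm, running in time $2^{O(h^{(d-1)/2})}$ times a polynomial, raises the allowances of some anchors by $4\delta$. With probability at least $1/2$, it returns a plan of cost at most $\mathrm{OPT}_0+\epsilon S$ for the new allowances, and the total opening cost of these anchors is at most $h^{-2}$ times the cost of the initial plan.*

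> **Algorithm 1** Rounded instances
>
> 1. Compute the initial plan and make it the current plan.
> 2. Repeat $\lceil2\log h\rceil$ times: run Theorem 2 on the current plan $n$ times, and keep the cheapest result among those that satisfy the bound on the anchors.
> 3. Open every facility with a nonzero pattern or a positive allowance.
> 4. Round the assignment of the small clients by the algorithm of [15].

The theorem of Shmoys and Tardos [15] turns a fractional assignment into an integral one of no greater cost, raising each load by at most the largest demand being rounded. The allowances never exceed $\epsilon$, so the final loads are at most $1+7\epsilon$.

With probability $1-2^{-\Omega(n)}$, every round of Step 2 takes a cost $c$ to at most $(1+\epsilon)\mathrm{OPT}_0+\epsilon c$. The anchors opened in Step 3 cost $O(\log h/h)\mathrm{OPT}_0$. Hence Algorithm 1 returns a solution of cost at most
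$$\Big(\frac{1+\epsilon}{1-\epsilon}+o(1)\Big)\mathrm{OPT}_0\le(1+3\epsilon)\mathrm{OPT}_0 .$$

### 2.2 Preprocessing Step

Clients with very small demands may travel very far, so some care is needed to bound the aspect ratio. We use the following result [12, Theorem 2]: in metrics of fixed doubling dimension, local search with moves of constant size is a $(1+\epsilon)$-approximation for uncapacitated facility location with arbitrary opening costs. The size of the moves does not depend on the number of clients. The result therefore applies to weighted clients, by viewing weights as multiplicities.

*Proof of Theorem 1* By trying powers of two, assume that we know $A$ with $\mathrm{OPT}\le A\le2\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, take $A$ far below the least positive cost of a solution. Call a client *tiny* if $d_j\le\epsilon/n$. Choose $q$ uniformly from $\{1,\dots,1/\epsilon\}$, and lay down a randomly shifted grid of side $\Theta=An^{3q+1}$.

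Let $\ell_j$ be the distance from $j$ to its facility in a fixed optimum. Call $j$ *cut* if the two lie in different grid cells. With probability $1-O_d(1/n)$, no client with $\ell_j<\Theta/n^2$ is cut. This includes all clients that are not tiny, since they have $\ell_j\le An/\epsilon$.

Given $\Theta$, client $j$ is cut with probability at most $\min(1,\sqrt d\,\ell_j/\Theta)$. The sum of $\min(\Theta,\sqrt d\,\ell_j)$ over the possible values $\Theta\le n^2\ell_j$ is $O_d(\ell_j)$, because at most one of them exceeds $\ell_j$. By Markov's inequality, with probability at least $3/4$ all cut clients are tiny and
$$\Theta\sum_{j\text{ cut}}d_j=O_d(\epsilon)\,\mathrm{OPT}.\tag{1}$$

For a cell $X$, let $\mathrm{OPT}_X$ be the least cost of opening a nonempty set of facilities in $X$ and serving all clients of $X$ there, with loads at most $1+\epsilon$. Snap the points of $X$ to a grid of spacing $A/n^3$, round the demands up with $D=n^{3q+4}$, and rescale. This gives a rounded instance. The solution defining $\mathrm{OPT}_X$ becomes a plan with zero allowances, since $(1+\epsilon)^2+n\epsilon/D+\epsilon\le1+5\epsilon$. So Algorithm 1 yields a solution for $X$ of cost
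$$g(X)\le(1+O_d(\epsilon))\,\mathrm{OPT}_X+O_d(A/n^2).$$
If $X$ has no client, we just open its cheapest facility. If $X$ has no solution, we put $g(X)=\infty$.

Now form an uncapacitated instance on the nonempty cells. The distance between distinct cells is the distance between their centers plus $\sqrt d\,\Theta$. This metric is doubling, since it is within a factor $1+\sqrt d$ of a Euclidean one. The clients are the tiny clients, weighted by demand. Opening $X$ costs $0$ if $X$ contains a client that is not tiny, and $g(X)$ otherwise.

Solve this instance by [12]. Use the solution found for $X$ in every chosen cell and in every cell with a client that is not tiny. Send each remaining client to an open facility in its nearest chosen cell. All loads are then at most $1+8\epsilon$.

For comparison, choose the cells in which the optimum opens a facility. A cut client in such a cell can be served inside it, and all loads stay at most $1+\epsilon$. Every other cut client pays at most $\ell_j+2\sqrt d\,\Theta$ per unit. By (1), our cost is $(1+O_d(\epsilon))\mathrm{OPT}+O_d(\epsilon)A$. Rescaling $\epsilon$ finishes the proof. It also absorbs the convention of [5] that an overloaded facility pays proportionally more. □

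Corollary 1 is the case $d=3$, since the plane embeds in $\mathbb R^3$.

### 2.3 Flows and Switches

Fix $P^0$ and an optimal plan $P^*$ with zero allowances. Let $\Gamma=2^w$ be the least power of two that is at least $h^2$. Thus $w=\Theta(\log h)$ and $1/\delta=O(w)$. Put $\eta=\epsilon/8$ and $K=1/\eta$. Whenever a level $\ell$ is under discussion, we write
$$L=2^\ell,\qquad s=L/\Gamma,\qquad t=L/\Gamma^2,\qquad r=L/\Gamma^3 .$$
Sums over levels run over $0\le\ell\le h$.

A *charge* is a finitely supported function $b:\mathbb R^d\to\mathbb R^k$. We write $[p]$ for the unit mass at $p$, $b(X)$ for the sum of $b$ over $X$, and $|b|_1=\sum_p|b(p)|$.

An *arc* $e$ has a tail $x_e$, a head $y_e\ne x_e$ and a vector $a_e\in\mathbb R^k$. Its *length* is $|e|=\|y_e-x_e\|_2$, its *volume* is $|a_e|$, and its *mass* is $\mu_e=|a_e||e|$. A *flow* $v$ is a finite family of arcs. Its boundary is $\partial v=\sum_ea_e([y_e]-[x_e])$.

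Let $\|b\|$ be the least mass of a flow with boundary $b$. It is finite exactly when $b$ has total zero. We use these standard facts about transportation.

- $\|\cdot\|$ is a norm on charges of total zero, and $\|b\|\le|b|_1\operatorname{diam}(\operatorname{supp}b)$.
- Some optimal flow runs directly from sources to sinks. It has volume at most $|b|_1$, and its vectors lie in $\Lambda$ if the values of $b$ do.
- $\|b\|$ is the maximum of $\sum_p\langle g(p),b(p)\rangle$ over maps $g$ whose coordinate $\alpha$ is $\omega_\alpha$-Lipschitz for every $\alpha$.

Let $\mathrm{red}(v)\ge\|\partial v\|$ be the mass of $v$ after arcs with the same tail and head are merged by adding their vectors.

The two plans give flows $v^0$ and $v^*$ from clients to facilities. Let $\nu$ be the measure that puts the mass of each arc of $v^0$ at its tail and puts $f_i$ at each facility with $z_i^0\neq 0$. Its total is at most $S$, and the algorithm knows it.

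The *difference flow* consists of $v^*$ and of $v^0$ with its vectors negated. Its mass is at most $S$. We split its boundary at facility $i$ into at most two *switches*:

- an indivisible switch of *type* $z_i^*-z_i^0$ and *amount* 1;
- a divisible switch of type $\pm\mathbf e_k$ and amount $|u_i^*-u_i^0|=O(1)$.

We regard the two divisible types as distinct from the indivisible ones. There are $O(1)$ types, and each is an integer vector.

A *selection* $Y$ keeps some of the indivisible switches and a part of each divisible one, in multiples of $1/D$. Let $b_Y$ be the charge of what is kept. Applying the kept switches to $P^0$ gives legal patterns and spills. Let $f(Y)$ be their opening cost. Dropping switches in a region raises $f$ by at most the base opening costs there, which are part of $\nu$.

If $\partial v=b_Y$, the *value* of $(Y,v)$ is $f(Y)+\mathrm{red}(v^0+v)$. The full selection with the difference flow has value at most $\mathrm{OPT}_0$.

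For a vector $\mathbf n\ge0$ of amounts indexed by types, put $\mathrm{sum}(\mathbf n)=\sum_\beta n_\beta\beta$.

**Lemma 2** (a) (Thinning) *There is $\mathbf y$ with $0\le\mathbf y\le\mathbf n$, with the same sum as $\mathbf n$, and with $\|\mathbf y\|_1=O(|\mathrm{sum}(\mathbf n)|)$.*

(b) (Rounding) *If $0\le\mathbf y\le\mathbf n$ and the two have the same sum, there is $\mathbf y'$ with that sum such that $\mathbf y\le\mathbf y'\le\mathbf n$, the vector $\mathbf n-\mathbf y'$ is integral, and $\|\mathbf y'-\mathbf y\|_1=O(1)$.*

*Proof* (a) Take $\mathbf y$ of least $\ell_1$ norm. No nonzero nonnegative vector of sum zero is supported within the support of $\mathbf y$. By compactness, $|\mathrm{sum}(\mathbf x)|\ge c\|\mathbf x\|_1$ for all $\mathbf x\ge0$ supported there, where $c>0$ depends only on the support. There are $O(1)$ supports.

(b) The cone $\{\mathbf x\ge0:\mathrm{sum}(\mathbf x)=0\}$ is generated by a fixed finite set of integer vectors $\mathbf g$. Write $\mathbf n-\mathbf y=\sum\lambda_{\mathbf g}\mathbf g$ with $\lambda_{\mathbf g}\ge0$, and put $\mathbf y'=\mathbf n-\sum\lfloor\lambda_{\mathbf g}\rfloor\mathbf g$. □

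## 3 Sparsifying the Optimum

This section is purely existential. The *reach* $\lambda_e$ of an arc is the larger of $|e|$ and the distance from $x_e$ to the nearest anchor. An arc is *short* at level $\ell$ if $\lambda_e\le r$, and *long* otherwise. Arcs have length at least 1, so none is short at a level below $3w$.

**Theorem 3** *There are a selection $Y$, a flow $v$ between input points with vectors in $\Lambda$ and $\partial v=b_Y$, and a dyadic grid $\mathcal D$, with the following properties.*

(a) *The value of $(Y,v)$ is at most $\mathrm{OPT}_0+4\eta S$. The flow has mass at most $2S$ and volume $2^{O(h)}$.*

(b) $\sum_\ell\sum_{e\text{ long at }\ell}|a_e|\min(L,|e|)=O(wS)$.

(c) *At each level the short arcs can be divided into* covered, light *and* exceptional *arcs so that:*

- *the covered arcs with tail in a cube $X\in\mathcal D$ of side $r$ have mass at most $2K\nu(X)$;*
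- *the light arcs with tail in a cube of $\mathcal D$ of side $L$ have mass at most $2\Gamma^{d+1}L$;*
- *the mass of the exceptional arcs, summed over all levels, is $O(w^3S)$.*

The proof rests on a piece of linear algebra. In a region with many switches, flow along the span $B$ of their types is almost free to create and destroy. We want to cancel those switches by a linear map without making the flow more expensive. For a $k\times d$ matrix $P$ with rows $P_\alpha$, put $\|P\|_*=\sum_\alpha\omega_\alpha\|P_\alpha\|_2$.

**Lemma 3** *Let $B$ be a subspace of $\mathbb R^k$, and let $\|P\|_*\le1$. There is a $k\times k$ matrix $M$ with entries $O(1)$ such that $MB=0$, the range of $I-M$ lies in $B$, and $\|MP\|_*\le1+\eta$.*

*Proof* Let $\Pi$ be the orthogonal projection onto $B^\perp$. Take a singular value decomposition $\Pi P=\sum_j\sigma_jp_jq_j^\top$ with $p_j\in B^\perp$. Put
$$G=\sum_{\sigma_j\ge\eta/k}\sigma_j^{-1}q_jp_j^\top,\qquad M=\Pi+(I-\Pi)PG .$$
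Then $GB=0$, so $MB=0$. Also $I-M=(I-\Pi)(I-PG)$ has range in $B$.

The matrix $J=GP=G\Pi P$ is an orthogonal projection of $\mathbb R^d$, and
$$MP=PJ+\Pi P(I-J).$$
Each row of $PJ$ is no longer than the corresponding row of $P$. Each row of the second term has length at most $\eta/k$. □

### 3.1 Good Cubes

For now $v$ is the difference flow. Let $\mathcal D$ and $\mathcal D'$ be dyadic grids with independent uniform integer shifts modulo $2^{h+w}$.

A cube $Q\in\mathcal D$ of side $L$ *counts* an arc $e$ if $x_e\in Q$ and $|e|\le\sqrt d\,L$. Let $\mu(Q)$ be the mass of these arcs. Let $\mu^\circ(Q)\le\mu(Q)$ be the mass of the *internal* arcs, which have both ends in $Q$. The cube is *heavy* if
$$\mu(Q)>K\nu(Q)\quad\text{and}\quad\mu(Q)>\Gamma^{d+1}L .$$

A cube of $\mathcal D'$ is *$\beta$-rich* if its amount of type $\beta$, times its side, is at least the mass of all arcs with tail in it. Let $j_\beta(e)$ be the least level of a $\beta$-rich cube containing $x_e$, or $\infty$ if there is none. An arc is *settled* at level $\ell$ if $|e|\le r$ and no $j_\beta(e)$ lies in $(\ell-3w,\ell+w]$. This notion does not depend on $\mathcal D$. Each arc is unsettled at only $O(w)$ levels with $\sqrt d\,L\ge|e|$.

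Let $Q\in\mathcal D$ have level $\ell\ge3w$. Its *cells* are its subcubes of side $s$. A cell is *outer* if it touches the boundary of $Q$, and *inner* otherwise. Define
$$\chi(p)=\min\{1,\operatorname{dist}(p,\mathbb R^d\setminus Q)/s\},\qquad\Delta_e=|\chi(x_e)-\chi(y_e)| .$$
We need four more definitions.

- $N$ is $\sum_e|a_e|\Delta_e$ plus the volume of the arcs that have exactly one end in some outer cell.
- An arc is *supplied* if it is settled and its tail lies in $Q$ at distance at least $t$ from the boundary. It is *regular* if, in addition, both its ends lie in one inner cell.
- If $Q$ lies within a cube of $\mathcal D'$ of level $\ell+w$, the types for which that cube is rich are *common*. The other types are *rare*.
- $\Phi_e=a_e(y_e-x_e)^\top/\mu_e$, so that $\|\Phi_e\|_*=1$. For a cube $R$, the matrix $\Phi_R$ is the mass-weighted average of $\Phi_e$ over the internal arcs of $R$.

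Let $\mathrm{err}(Q)=E_1+\dots+E_5$, where

- $E_1=LN/h$;
- $E_2$ is the mass of the arcs counted by $Q$ that are not regular;
- $E_3=L\sum_{e\text{ not supplied}}|a_e|\Delta_e$;
- $E_4$ is $L$ times the amount of rare switches in $Q$, or $\mu(Q)$ if $Q$ lies in no cube of $\mathcal D'$ of level $\ell+w$;
- $E_5=w\sum_{\text{cells }R}\mu^\circ(R)\|\Phi_R-\Phi_Q\|_F^2$, with the Frobenius norm.

Call $Q$ *good* if $\ell\ge3w$ and $\mathrm{err}(Q)\le\mu(Q)/w$.

**Lemma 4** $\mathbb E\sum_Q\mathrm{err}(Q)=O(w^2S)$, *where the sum is over all cubes of levels $3w,\dots,h$.*

*Proof* Fix an arc and a level. We have $\Delta_e\le\min(1,|e|/s)$. Moreover, $\Delta_e$ vanishes unless $e$ has an end in an outer cell or is cut by the grid of level $\ell$. Hence
$$\mathbb E\sum_Q\Delta_e=O(\min(1,|e|/L)).\tag{2}$$
The ends of $e$ lie in different cells with probability $O(|e|/s)$. Given the grid of cells, a particular cell is outer with probability $O(1/\Gamma)$. So $\mathbb E\sum_QLN=O(S)$ on each level, and the terms $E_1$ total $O(S)$.

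Unsettled arcs contribute $O(wS)$ to the terms $E_2$. By (2) they also contribute $O(wS)$ to the terms $E_3$.

A settled arc fails to be regular for the cube containing its tail with probability $O(1/\Gamma)$. It contributes to $E_3$ only if its tail is within $t$ of the grid of level $\ell$. That has probability $O(\Gamma^{-2})$, and the contribution is then $O(\Gamma\mu_e)$. So settled arcs contribute $O(hS/\Gamma)$ to these two terms.

By the definition of richness, rare switches contribute $O(S/\Gamma)$ per level to $E_4$. The cube containing a given tail is cut by level $\ell+w$ of $\mathcal D'$ with probability $O(1/\Gamma)$, which contributes the same.

Finally, at each level group together the arcs internal to the same cube, and leave all other arcs as singletons. These partitions become finer as the level decreases. The mass-weighted averages of $\Phi$ over their classes form a bounded martingale. Its increments are orthogonal, so their squared $L^2$ norms sum to $O(S)$. Each increment lies in at most $w$ windows $[\ell-w,\ell]$. Hence the terms $E_5$ total $O(w^2S)$. □

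Fix grids that attain this bound. The cubes that are not good then satisfy
$$\sum_{Q\text{ not good}}\mu(Q)=O(w^3S).\tag{3}$$

### 3.2 Rebuilding a Good Heavy Cube

**Lemma 5** *Let $Q$ be good and heavy. We can drop switches in $Q$ and replace its internal arcs, so that the boundary of the flow is again the charge of the selection. The new arcs join input points of $Q$ and have vectors in $\Lambda$. Their mass is at most $\mu^\circ(Q)+2\eta\mu(Q)$, and their volume is $O(h\mu(Q)/L)$.*

*Proof* Write $\mu=\mu(Q)$. Each $E_j$ is $o(\mu)$. In particular $N\le h\mu/L$ and $sN=o(\mu)$.

Let $b$ be the charge of the switches in $Q$, and let $b_{\rm rare}$ be its rare part. Let $v_Q$ be the flow of internal arcs. Then $b=\partial v_Q+\tau$, where $\tau$ comes from the arcs with one end in $Q$, and $|\tau|_1\le N$. We look for a selection $Y$ in $Q$ with $\|b_Y-\tau\|$ small.

Let $\hat v$ give each arc the vector $\min(\chi(x_e),\chi(y_e))\,a_e$. Then
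$$\partial\hat v=\chi b-\rho,$$
where each arc contributes to $\rho$ a vector of norm $|a_e|\Delta_e$ at one of its ends. So $|\rho|_1\le N$. Call the fraction $\chi(p)$ of a switch at $p$ its *free part*.

*Step 1: the common types.* Let $\beta$ be common. Every supplied arc has $j_\beta(e)\le\ell+w$, and hence $j_\beta(e)\le\ell-3w$. Consider the maximal $\beta$-rich cubes of side at most $r$. From them we can reserve for each supplied arc, disjointly, an amount $\mu_e/r$ of type $\beta$ within distance $\sqrt d\,r$ of $x_e$.

At these places $\chi\ge1/(2\Gamma)$. So each supplied arc has a private free amount of at least
$$\mu_e\Gamma^2/(2L)\tag{4}$$
of every common type. The supplied arcs have mass at least $\mu/2$. Thus each common type has free amount at least $\mu\Gamma^2/(4L)$.

The charges $\chi b$ and $\rho$ have the same total. So the free common switches add up to a vector of norm $O(N+E_4/L)=O(h\mu/L)$. Thin them by Lemma 2(a). A positive amount of every common type is removed, and what is removed has sum zero.

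Consequently the cone generated by the common types equals their span $B$. By Lemma 2(a) again, every $z\in B$ is a nonnegative combination of common types with coefficients $O(|z|)$.

*Step 2: a cheap flow in the interior.* Apply Lemma 3 to $B$ and $\Phi_Q$. We claim that
$$\|M\partial\hat v\|\le(1+\eta)\mu^\circ(Q)+o(\mu).\tag{5}$$
Since $MB=0$, we have $M\partial\hat v=M(\chi b_{\rm rare}-\rho)$. This charge has $|\cdot|_1$-norm $O(N+E_4/L)$.

Take a test map $g$ from the dual formula and mollify it at scale $L/h$. This preserves its Lipschitz constants and makes its second derivatives $O(h/L)$. It changes the pairing with $M\partial\hat v$ by $O(E_1+E_4)$.

Now evaluate the pairing arc by arc. Arcs not contained in an inner cell contribute $O(E_2)$. For arcs in an inner cell $R$, replace $g$ by its linear approximation at the center of $R$. The error is $O(\mu_e\,sh/L)=O(\mu_e/h)$ per arc. These arcs then contribute at most
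$$\mu^\circ(R)\|M\Phi_R\|_*\le\mu^\circ(R)\big(1+\eta+O(\|\Phi_R-\Phi_Q\|_F)\big).$$
By Cauchy–Schwarz, the last terms sum to $O(\sqrt{\mu E_5/w})=o(\mu)$. This proves (5).

*Step 3: a fractional selection.* First take the non-free parts of all switches, which lie in outer cells. Thin them in each cell separately, and let $b_1$ be the resulting charge.

The flow $v_Q-\hat v$ has boundary $(1-\chi)b-\tau+\rho$. Its nonzero arcs have an end in an outer cell. So its mass is at most $E_2$, and its arcs between different cells have volume at most $N$.

Move every point to the center of its cell. This shows that the cell sums of $(1-\chi)b$ have total norm $O(N)$, so the thinned amount is $O(N)$. It also shows that
$$\|b_1-\tau+\rho\|=O(E_2+sN)=o(\mu).\tag{6}$$

Next keep the free parts of the rare switches, whose charge is $\chi b_{\rm rare}$. Then use free common switches to imitate the $B$-valued charge $(I-M)(\rho-\chi b_{\rm rare})$, as follows.

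- A supplied arc contributes a vector of norm $O(|a_e|\Delta_e)=O(\mu_e\Gamma/L)$. By (4), at most half of its reserve realizes this vector, within distance $O(r)$.
- All other contributions have total norm $O((E_3+E_4)/L)$. We realize their sum with the remaining reserves, anywhere in $Q$.

Let $b_2$ be the charge of all the free parts that we kept. Up to an error of $O(rN+E_3+E_4)=o(\mu)$ in the norm $\|\cdot\|$, it equals
$$\chi b_{\rm rare}+(I-M)(\rho-\chi b_{\rm rare})=\rho+M\partial\hat v .$$
With (5) and (6), this gives $\|b_1+b_2-\tau\|\le(1+\eta)\mu^\circ(Q)+o(\mu)$. In particular $b_1+b_2$ has the same total as $b$. The total amount kept is $O(h\mu/L)$.

*Step 4: rounding.* Round the total amounts of the types in $Q$ by Lemma 2(b). Distribute the rounded totals among the cells in legal amounts, so that the amounts per cell and type change by $O(\Gamma^d)$ in all. Within each cell choose the actual switches arbitrarily.

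The charge moves by $O(sh\mu/L+\Gamma^dL)$ in the norm $\|\cdot\|$. This is $o(\mu)$ because $Q$ is heavy. Let the new arcs be an optimal flow for $b_Y-\tau$. □

### 3.3 Proof of Theorem 3

Apply Lemma 5 to all maximal good heavy cubes. They are disjoint, and the operations do not interact.

(a) In a rebuilt cube $Q$, let $\mu^0$ and $\mu^*$ be the masses of the internal arcs that come from $v^0$ and from $v^*$. In $v^0+v$ we lose $\mu^*$, and the mass $\mu^0$ is no longer cancelled. We add new arcs of mass at most $\mu^0+\mu^*+2\eta\mu(Q)$. Including opening costs, the value rises by at most
$$2\nu(Q)+2\eta\mu(Q)\le4\eta\mu(Q).$$
The bounds on mass and volume follow from Lemma 5.

(b) The original arcs start at clients, and the initial plan costs $O(h)\mathrm{OPT}_0$. So they satisfy $\sum|a_e|\lambda_e=O(hS)$.

The new arcs of $Q$ have volume $O(h\mu(Q)/L)$. This is $O(h)$ times the volume of the original arcs counted by $Q$. Their reach is at most $\sqrt d\,L$ plus the distance from $Q$ to the anchors. Hence the new flow satisfies $\sum|a_e|\lambda_e=O(h^2S)=O(\Gamma S)$.

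The inequality $\log x\le w+O(x/\Gamma)$ now gives
$$\sum_e\mu_e\log(2\lambda_e/|e|)=O(wS).$$
An arc is long at no more than $3w+\log(2\lambda_e/|e|)$ levels with $L\ge|e|$. The lower levels contribute $O(\mu_e)$ to the sum in (b). This proves (b).

(c) Let $\mu'(Q)$ be $\mu(Q)$ for the new flow. Call $Q$ *dominated* if $\mu'(Q)\le2K\nu(Q)$. Call it *overfull* if it is not dominated and $\mu'(Q)>2\Gamma^{d+1}L$. We first show that
$$\sum_{Q\text{ overfull}}\mu'(Q)=O(w^3S).\tag{7}$$

If $Q$ is not contained in a rebuilt cube, then $\mu'(Q)\le2\mu(Q)$. If it is also overfull, it was heavy and therefore not good. So (3) applies to these cubes.

Now consider the cubes contained in a rebuilt cube $Q_0$ of side $L_0$. An original arc that survives and is counted by such a cube leaves that cube. It is therefore included in the term $E_2$ of the cube, unless the level is below $3w$. These arcs contribute $O(w^2S)$ in all.

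A new arc is counted by $O(\log(2\sqrt d\,L_0/|e|))$ subcubes of $Q_0$. By the volume bound and the same inequality for the logarithm, the new arcs contribute $O(w\mu(Q_0))$. This proves (7).

Call a short arc *covered* at level $\ell$ if some dominated cube of side at most $r$ counts it. Passing to the maximal such cubes gives the first bound in (c).

An uncovered short arc is counted by the cube $Q$ of level $\ell$ that contains its tail. Call the arc *light* if $\mu'(Q)\le2\Gamma^{d+1}L$, and *exceptional* otherwise. For an exceptional arc, $Q$ is either overfull or dominated. In the second case, $\ell$ is less than $3w$ above the first level at which a dominated cube counts the arc. This happens at no more than $3w$ levels. Together with (7), this gives the last bound in (c). □

## 4 The Dynamic Program

From now on $(Y,v)$ and $\mathcal D$ are as in Theorem 3, and "switch" means a switch kept by $Y$.

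### 4.1 Slabs, Boxes and Hubs

Translate all points, together with $\mathcal D$, by a fresh uniformly random $\zeta\in\{0,\dots,2^h-1\}^d$. We use the standard dyadic tree on $[0,2^{h+1})^d$, whose leaves are unit cubes.

We describe everything for hyperplanes $x^1=z$, where $z$ is an integer and $0<z<2^{h+1}$. The other directions are treated in the same way, and all sums include them.

The *level* of the hyperplane is the exponent $\ell$ of the largest power of two dividing $z$. Its *faces* are its dyadic $(d-1)$-cubes of side $L$. If $\ell\ge3w$, we also define the following.

- Its *slab* is the set $|x^1-z|<3t$, and its *ramp* is the set $z<x^1<z+t$.
- The function $\xi$ equals 1 to the left of the ramp, equals 0 to the right of it, and is linear on it.
- Its *tiles* are its dyadic $(d-1)$-cubes of side $s$. The *box* of a tile $c$ is the part of the slab over $c$, that is, the part that projects into $c$.
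- The *hubs* $g_c^-$ and $g_c^+$ are the centers of two fixed adjacent unit cubes over $c$, just left and just right of the hyperplane.

A box is *active* if it contains an anchor and meets no slab of another hyperplane of level at least $\ell$. Active boxes are disjoint. An arc is *lateral* at level $\ell$ if one end lies in a box of that level and the other end is not over the same tile.

For a fixed point or arc and a fixed level, we have these estimates.

**(F1)** A point lies in a slab with probability $O(t/L)$.

**(F2)** An arc crosses a hyperplane of level $\ell$, or a bounding hyperplane of its slab or ramp, with probability $O(|e|/L)$. It is lateral with probability $O(\frac tL\cdot\frac{|e|}s)=O(|e|/(\Gamma L))$.

**(F3)** Let $e$ be short. Condition on any value of $\zeta^1\bmod 2L$ that puts $x_e$ within $2t$ of a hyperplane of level $\ell$. Then, with probability $1-O(1/\Gamma)$, the box containing $x_e$ is active and contains $y_e$.

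Only (F3) needs comment. Both $y_e$ and some anchor lie within $r$ of $x_e$. So they are in the slab, and they are over the same tile except with probability $O(r/s)$.

Let $\ell'\ge\ell$, and put $t'=2^{\ell'}/\Gamma^2$. A perpendicular slab of level $\ell'$ meets the box with probability $O((t'+s)/2^{\ell'})$. A parallel one can do so only if $6t'\ge L$, and then with probability $O(t'/2^{\ell'})$. The sum over $\ell'$ is $O(h/\Gamma^2+1/\Gamma)=O(1/\Gamma)$.

### 4.2 The Tables

Let $p_i$ be the position of facility $i$. If it lies in the active box of a tile $c$, the facility gets the *virtual position* $\tilde p_i=g_c^-$ with probability $\xi(p_i)$, and $\tilde p_i=g_c^+$ otherwise. These choices are independent. For all other facilities, $\tilde p_i=p_i$.

An *option* for facility $i$ is a pattern $z_i$ and a spill $u_i$ with $-2\le\epsilon u_i\le U_i$. Its *change* $\Delta_i$ is $z_i+u_i\mathbf e_k$ minus the corresponding vector of $P^0$. Its *price* is $|\Delta_i|\,\|p_i-\tilde p_i\|_2$, plus $f_i$ if $z_i\ne0$.

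In each active box we choose one anchor and raise its allowance by $4\delta$. This creates two *dumps*. Both are physically located at the anchor, and their virtual positions are the two hubs. The options of a dump are the pure sand changes in $\Lambda$ of norm at most $2\delta$. The price is that norm times the distance from the anchor to the hub.

The dynamic program chooses options, and a charge $\sigma_Q$, called a *state*, for every cube.

- At the root, $\sigma_Q=0$.
- At a leaf with center $p$, the state is $[p]$ times the sum of the changes with virtual position $p$.
- At every other cube, $\sigma_Q$ is taken from a list $\Sigma_Q$ defined in Sect. 4.5.

For a flow $u$, let $u^{(Q)}$ consist of its arcs whose smallest enclosing dyadic cube is $Q$. The program minimizes
$$\text{total price}+\sum_{Q\text{ not a leaf}}\Big\|\partial (v^0)^{(Q)}+\sum_{Q'\text{ child of }Q}\sigma_{Q'}-\sigma_Q\Big\| .\tag{8}$$
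At a leaf, the cheapest way to obtain each of the $2^{O(h)}$ possible sums is found by a knapsack recurrence. At every other cube we enumerate the states of the cube and of its children. The time is polynomial in $2^h$, the list sizes and the input length.

The charges in (8) add up to $\partial v^0+\sum\Delta[\tilde p]$. The prices pay for moving the changes back to their physical positions. Take an optimal flow for the resulting charge. If the chosen sand coordinate of a facility is negative, discard the sand that it emits, and let the spills record what each facility actually receives. This gives a plan for the new allowances whose cost is at most (8).

For a flow $u$, let $\tau_Q(u)$ be the restriction to $Q$ of the boundary of those arcs that have exactly one end in $Q$. Then
$$\sum_{Q'\text{ child of }Q}\tau_{Q'}(u)-\tau_Q(u)=\partial u^{(Q)} .$$
Suppose some options satisfy $\partial v'=\sum\Delta[\tilde p]$ for a flow $v'$. Choosing $\sigma_Q$ close to $\tau_Q(v')$ shows that the minimum of (8) is at most
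$$\text{total price}+\mathrm{red}(v^0+v')+2\sum_Q\min_{\sigma\in\Sigma_Q}\|\sigma-\tau_Q(v')\| ,\tag{9}$$
where the sum omits the root and the leaves. It remains to construct $v'$ and the lists.

### 4.3 Resetting the Boxes

We obtain $v'$ from $v$ in three steps.

1. Delete every arc with both ends in the same active box. The other arcs *survive*.
2. For each end of a surviving arc that lies in an active box, add a *connector* that carries the arc's vector between that end and the hub on the same side.
3. In each active box, add a *hub arc* from $g_c^-$ to $g_c^+$ with a vector $\phi_c\in\Lambda$. For inactive boxes put $\phi_c=0$.

Let $I^-$ and $I^+$ be the net vectors that the connectors bring to the two hubs of an active box $R$. Then $I^-+I^+=\partial v(R)$. In $R$ we will keep some switches and use the dumps, with total exactly $\partial v(R)$. We then set
$$\phi_c=I^--(\text{total change with virtual position }g_c^-).\tag{10}$$
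This ensures that $\partial v'=\sum\Delta[\tilde p]$.

For a face $F$ of level $\ell\ge3w$, let $\mu_F$ be the mass of the short arcs with tail in the slab over $F$. Call $F$ *dense* if $\mu_F>\Gamma^{d+4}L$, and *sparse* otherwise. The sides of the dense faces sum to $O(hS/\Gamma^{d+4})$. Hence
$$\text{a cost of }O(\Gamma^{d+3}L)\text{ for each dense face totals }o(S).\tag{11}$$
The *average flux* of a tile $c$ is
$$\bar\phi_c=\frac1t\sum a_e\,(y_e^1-x_e^1),$$
where the sum is over the short arcs with tail in the ramp over $c$.

**Lemma 6** *The kept switches and the dumps can be chosen so that the following hold.*

(a) *The total price plus $\mathrm{red}(v^0+v')$ is at most the value of $(Y,v)$ plus a nonnegative term of expectation $o(S)$.*

(b) *There are vectors $\phi_c^{\rm main}$ with*
$$\mathbb E\sum_FL\sum_{c\subseteq F}|\phi_c-\phi_c^{\rm main}|=O(w^3S).$$
*On a dense face, $\phi_c^{\rm main}=\bar\phi_c$. On a sparse face, $\phi_c^{\rm main}=\phi_c$ for at most two tiles and is zero for the others.*

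*Proof* For a region $X$, let $N(X)$ be the volume of the arcs with exactly one end in $X$. By (F2), the boxes of each level satisfy $\mathbb E\sum_RL\,N(R)=O(S)$.

*Dense faces.* Let $R$ be an active box of a dense face. We do not use its dumps. Put
$$N''=N(R)+\sum_{e\subseteq R}|a_e||\xi(x_e)-\xi(y_e)| .$$
By (F1), also $\mathbb E\sum_RLN''=O(S)$ on each level.

Let $\mathbf n^-$ and $\mathbf n^+$ be the amounts of switches sent to the two hubs. Their expectations over the coins have sums $\sum_{p\in R}\xi(p)\partial v(p)$ and $\sum_{p\in R}(1-\xi(p))\partial v(p)$. Both sums have norm at most $N''$.

Thin these two expected vectors to $\bar{\mathbf y}^-$ and $\bar{\mathbf y}^+$, each of amount $O(N'')$. Round $\bar{\mathbf y}^-+\bar{\mathbf y}^+\le\mathbf n^-+\mathbf n^+$ by Lemma 2(b). Split the result into legal amounts $\mathbf y^\pm\le\mathbf n^\pm$, with $\mathbf y^-$ as close to $\bar{\mathbf y}^-$ as possible. Then
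$$|y_\beta^--\bar y_\beta^-|\le O(1)+(\bar y_\beta^--n_\beta^-)_++(\bar y_\beta^+-n_\beta^+)_+ .$$

Each $Z=n_\beta^\pm$ is a sum of independent bounded nonnegative variables, so its variance is $O(\mathbb EZ)$. For $0\le y\le\mathbb EZ$, this gives $\mathbb E(y-Z)_+=O(1+\sqrt y)$. Indeed, use the standard deviation if $\mathbb EZ\le2y$, and Chebyshev's inequality otherwise.

So the change at $g_c^-$ differs from $\sum_{p\in R}\xi(p)\partial v(p)$ by $O(1+\sqrt{N''})=O(h+N''/h)$ in expectation. By (11), these errors contribute $O(S)$ to (b).

Apart from this error, (10) equals
$$\sum_{e\subseteq R}a_e\big(\xi(x_e)-\xi(y_e)\big)+\sum\pm\,\xi(p)\,a_e .$$
The second sum is over the arcs with exactly one end $p$ in $R$, where $p$ lies in the ramp. We compare this expression with $\bar\phi_c$ arc by arc. Each discrepancy is weighted by $L$.

- A lateral arc causes a discrepancy $O(|a_e|)$. By (F2), its expected weight is $O(\mu_e/\Gamma)$ per level.
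- Any other long arc causes $O(|a_e|\min(1,|e|/t))$, and only if it has an end in the slab. Here we use that a non-lateral arc in the second sum has length at least $2t$. By (F1) and Theorem 3(b), the total expected weight is $O(wS)$.
- Any other short arc contributes equally to both, unless it crosses a bounding hyperplane of the ramp. The discrepancy is then $O(|a_e|r/t)$. By (F2), its expected weight is $O(\mu_e/\Gamma)$ per level.

For inactive boxes the discrepancy is $|\bar\phi_c|$. By (F1) and (F3), a short arc contributes expected weight $O(\mu_e/\Gamma)$ per level to these. So dense faces contribute $O(wS)$ to (b).

*Sparse faces.* Fix an arc $e$ and an integer hyperplane $H$ that it crosses, normal to the first axis. Regard $H$ as fixed relative to the points. Let $n_{e,H}(\ell)$ be the volume of the arcs that cross $H$, are short at level $\ell$, and have their tails over the same dyadic $(d-1)$-cube of side $2^{\ell-w}$ as $x_e$. This quantity is nondecreasing in $\ell$ and does not depend on $\zeta^1$.

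Say that $(e,H)$ *branches* at level $\ell$ if
$$\delta/3\le n_{e,H}(\ell)\le4\Gamma^{d+6}\quad\text{and}\quad n_{e,H}(\ell+w)\ge2n_{e,H}(\ell).$$
In each residue class of $\ell$ modulo $w$, this happens $O(w)$ times. So the pair branches at $O(w^2)$ levels.

Now let $F$ be a sparse face in the hyperplane $x^1=z$. For an integer hyperplane $H$ parallel to it, define:

- $X_H(c)$, the volume of the short arcs that cross $H$ and have their tail over the tile $c$, and $X_H=\sum_{c\subseteq F}X_H(c)$;
- $W_H$, the part of $X_H$ that comes from pairs $(e,H)$ branching at level $\ell$;
- $Z_H$, the volume of the long arcs that cross $H$ and have an end in the slab over $F$.

Choose $H^-$ among the $t$ integer hyperplanes in $(z-t,z]$, and $H^+$ among the $t$ in $[z+t,z+2t)$. By Markov's inequality, we can choose each so that $X_H$, $W_H$ and $Z_H$ are all at most four times their averages over its range.

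An arc crosses at most $|e|$ integer hyperplanes in one direction. Hence
$$X_{H^\pm}\le4\mu_F/t\le4\Gamma^{d+6}.$$
A given $H$ lies in one of the ranges of level $\ell$ with probability $O(t/L)$. An arc crosses at most $\min(t,|e|)$ hyperplanes of one range. With (F1) and Theorem 3(b), we get
$$\mathbb E\sum_FLX_{H^\pm}=O(hS),\quad\mathbb E\sum_FLW_{H^\pm}=O(w^2S),\quad\mathbb E\sum_FLZ_{H^\pm}=O(wS).\tag{12}$$

The two hyperplanes divide an active box $R$ of $F$ into $R_1,R_2,R_3$, from left to right. All facilities of $R_1$ are at $g_c^-$, and all those of $R_3$ are at $g_c^+$.

For $j\in\{1,3\}$ we proceed as follows. If $N(R_j)\ge\delta$, thin and round the switches of $R_j$. This keeps an amount $O(N(R_j)+1)=O(wN(R_j))$ with the same sum. If $N(R_j)<\delta$, then all arcs leaving $R_j$ carry only sand, since their vectors lie in $\Lambda$ and $\delta<\epsilon$. In that case drop all switches of $R_j$ and put their sum in the dump on that side.

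Let $N'$ be the volume of the arcs that have exactly one end in $R_2$ or that join $R_1$ to $R_3$. The vectors $I^--\partial v(R_1)$ and $I^+-\partial v(R_3)$ are signed sums of vectors of these arcs, so their norms are at most $N'$.

- If $N'\ge\delta$, thin and round the switches of $R_2$. Then (10) gives $|\phi_c|=O(wN')$.
- If $N'<\delta$, both vectors are pure sand. Drop all switches of $R_2$ and add the two vectors to the respective dumps. Then $\phi_c=0$.

Each dump is used to norm at most $2\delta$.

Let $Z(c)$ be the volume of the lateral arcs of $R$, together with the other long arcs that have an end in $R$ and cross $H^-$ or $H^+$. Then
$$N'\le X_{H^-}(c)+X_{H^+}(c)+Z(c).$$
By (F2) and (12), $\mathbb E\sum_FL\sum_cZ(c)=O(wS)$.

Let the two main tiles be one that maximizes $X_{H^-}(c)$ and one that maximizes $X_{H^+}(c)$. Consider any other tile with $N'\ge\delta$. Suppose the largest of the three terms above is $X_H(c)$, where $H\in\{H^-,H^+\}$. Then $\delta/3\le X_H(c)\le X_H/2$. Every arc $e$ counted in $X_H(c)$ has $n_{e,H}(\ell)=X_H(c)$ and $n_{e,H}(\ell+w)\ge X_H$, so $(e,H)$ branches.

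It follows that the vectors $\phi_c$ of the non-main tiles have total norm
$$O(w)\Big(W_{H^-}+W_{H^+}+\sum_cZ(c)\Big).$$
By (12), this proves (b).

*The cost.* By (F1), the deleted arcs and the extra opening costs have expected total $O(hS/\Gamma^2)$. All other new costs in a box come from connectors, the hub arc, and the distance terms in the prices. They are $O(s(N''+1))$ on a dense face and $O(sw(N(R)+N'))$ on a sparse face. Since $s=L/\Gamma$, the estimates above bound their expected total by $O(whS/\Gamma)+o(S)=o(S)$. □

We now split $\tau_Q(v')$ into *side parts* and a *remainder*.

A hub arc with exactly one end in $Q$ crosses a side of $Q$, and this side lies in a face $F$. If the side is smaller than a tile of $F$, at most one hub arc crosses it. The side part is then the contribution of that arc.

Otherwise the side is a union of tiles of $F$. The side part is then $\pm\sum_c\phi_c^{\rm main}[g_c^\pm]$, summed over these tiles, using the hubs that lie in $Q$. Everything else belongs to the remainder $\mathrm{rem}_Q$.

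We claim that
$$\mathbb E\sum_Q\operatorname{side}(Q)\,|\mathrm{rem}_Q|_1=O(w^3S).\tag{13}$$
The cubes that contain exactly one end of an arc have total side $O(2^\ell)$, where $\ell$ is the highest level of a hyperplane that the arc crosses. So the terms $\phi_c-\phi_c^{\rm main}$ are covered by Lemma 6(b).

A connector stays inside a dyadic cube of side $s$, so connectors contribute $O(hS/\Gamma)$.

Finally, consider a surviving arc and the event that it crosses a hyperplane of level $\ell$. The levels at which the arc is long contribute $O(wS)$ in all, by (F2) and Theorem 3(b). If the arc is short, then by (F2) and (F3) it crosses and survives with probability $O(|e|/(\Gamma L))$. This proves (13).

### 4.4 Predicting the Flux

Only the side parts in dense faces remain. Let $c$ be a dyadic subcube of a face $F$ that is a union of tiles. Let $\bar\phi_c$ be the sum of the average fluxes of its tiles. Let $\nu_c$ be the $\nu$-measure of the ramp over $c$.

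For a child $c'$ of $c$, put $\pi_{c'}=\nu_{c'}/\nu_c$, or $\pi_{c'}=2^{1-d}$ if $\nu_c=0$. The algorithm knows these ratios. Define the *deviation*
$$\vartheta_{c'}=\bar\phi_{c'}-\pi_{c'}\bar\phi_c .$$
The deviations of siblings sum to zero. For $0\le j<w$, let $\theta_j(F)$ be the sum of $|\vartheta_{c'}|$ over those $c'\subseteq F$ whose parent has side $2^{-j}L$.

**Lemma 7** *For every $j$, $\ \mathbb E\sum_{F\text{ dense}}L\,\theta_j(F)=O(\sqrt h\,S)$.*

*Proof* Fix $j$ and the normal direction. A *block* of level $\ell$ is a dyadic box of thickness $t$ in the first coordinate and side $2^{-j}L$ in the others. Its *children* are obtained by halving the other sides. The ramp over a subcube of $F$ of side $2^{-j}L$ is a block.

Relative to the points, the blocks depend only on $\zeta^1\bmod t$ and on the other coordinates of $\zeta$. Given these, a block lies in a ramp of level $\ell$ with probability at most $t/L$.

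For a block or child $C$, let $\mu_C$ be the mass of the short arcs with tail in $C$. Let $V_C=\sum a_e(y_e^1-x_e^1)$ over the same arcs. Put
$$\rho_C=\mu_C+\nu(C),\qquad\alpha_C=V_C/\rho_C,\qquad\psi_C=\nu(C)/\rho_C .$$
Then $|\alpha_C|\le1$. Sets with $\rho_C=0$ can be ignored. A block in a ramp contributes
$$\frac Lt\sum_{C'\text{ child of }C}|V_{C'}-\pi_{C'}V_C|$$
to $L\theta_j(F)$. In expectation, the factor $L/t$ cancels against the probability $t/L$.

*Blocks with $\mu_C\le4K\nu(C)$.* Here $\psi_C\ge1/(4K+1)$, and
$$|V_{C'}-\pi_{C'}V_C|=\rho_{C'}\Big|\alpha_{C'}-\frac{\psi_{C'}}{\psi_C}\alpha_C\Big|\le(4K+1)\,\rho_{C'}\big(|\alpha_{C'}-\alpha_C|+|\psi_{C'}-\psi_C|\big).$$
Consider the measure space whose elements are the arcs, weighted by mass, and the atoms of $\nu$. Its total measure is at most $3S$.

At level $\ell$, leave the long arcs as singletons and group all other elements by blocks. Refine this partition by passing to the children. The partition of level $\ell-1$ is finer still. So all these partitions form a single filtration.

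On the classes given by blocks and children, $\alpha$ and $\psi$ are the conditional expectations of two fixed bounded functions. The first is $a_e(y_e^1-x_e^1)/\mu_e$ on arcs and zero on atoms. The second is the indicator of the atoms.

The martingale increments are orthogonal, so their squared $L^2$ norms sum to $O(S)$. By Cauchy–Schwarz, their $L^1$ norms over the at most $h$ levels sum to $O(\sqrt h\,S)$. This bounds the expected contribution of these blocks.

*Blocks with $\mu_C>4K\nu(C)$.* Such a block contributes at most $2\mu_CL/t$. Consider the covered arcs whose cube of side $r$ in $\mathcal D$ lies inside $C$. By Theorem 3(c), their mass is at most $2K\nu(C)<\mu_C/2$. So $\mu_C$ is at most twice the mass of the remaining short arcs with tail in $C$. These are of three kinds.

- Exceptional arcs contribute $O(w^3S)$ in expectation.
- Arcs whose cube of side $r$ is cut by the block grid contribute $O(hS/\Gamma)$. Indeed, this event has probability $O(r/t)$ and is determined by the blocks.
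- Light arcs in the ramp over one face have mass $O(\Gamma^{d+1}L)$, since that region meets at most $2^d$ cubes of $\mathcal D$ of side $L$. They contribute $O(\Gamma^{d+3}L)$ per dense face, which totals $o(S)$ by (11).

Since $w^3=O(\sqrt h)$, the lemma follows. □

### 4.5 The Lists

Let $m=2^{j_0}=\Theta(\sqrt h)$, with a constant to be fixed below.

**Lemma 8** *The algorithm can construct lists $\Sigma_Q$ of size $2^{O(h+m^{d-1})}$ such that*
$$\mathbb E\sum_Q\min_{\sigma\in\Sigma_Q}\|\sigma-\tau_Q(v')\|=O(\sqrt h\,S/m)+o(S).$$
*The constant in the first term does not depend on $m$.*

*Proof* We encode the remainder and each of the $2d$ side parts separately. The list $\Sigma_Q$ consists of all sums of the charges that such codes describe. Every code reproduces the total of its part exactly.

All entries of these parts lie in $2^{-h}\Lambda$ and have norm $2^{O(h)}$. So an exact total, or an exact atom with its position, takes $O(h)$ bits. This already handles the side parts with at most two atoms.

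*Remainders.* Let $m_1$ be a power of two within a factor 2 of $h^{1/4}$. Let $\gamma$ be a power of two with $|\mathrm{rem}_Q|_1\le\gamma\le2|\mathrm{rem}_Q|_1$. Move the charge to the centers of $m_1^d$ equal subcubes of $Q$. Round each coordinate to a multiple of $\gamma/m_1^{d+1}$, and restore the total with one atom.

This takes $O(h+h^{d/4}\log h)=O(h+m^{d-1})$ bits. The error is $O(\operatorname{side}(Q)\gamma/m_1)$. By (13), these errors have expected total $O(w^3S/h^{1/4})=o(S)$.

*Sides in dense faces.* Let $c_0\subseteq F$ be such a side, of length $L'=2^{-q}L$. Its side part is determined by $\bar\phi_{c_0}$ and the deviations below $c_0$: each of these vectors is spread down to the tiles according to the known ratios $\pi$.

Let $\theta'_j$ be the total norm of the deviations below $c_0$ whose parents have side $2^{-j}L'$. The deviations of a set of siblings produce a charge of total zero in a set of diameter $O(2^{-j}L')$.

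Record $\bar\phi_{c_0}$ exactly. For $j\ge j_0$, discard the deviations. The error is $O(2^{-j}L'\theta'_j)$.

For $j<j_0$, record a power of two $\gamma_j$ with $\theta'_j\le\gamma_j\le2\theta'_j$. There are $n_j=\Theta(2^{(d-1)j})$ real coefficients at this depth. Round them to multiples of $4^{j-j_0}\gamma_j/n_j$, adjusting one child of each parent so that siblings still sum to zero. The error is $O(2^{-j}L'4^{j-j_0}\theta'_j)$.

We may discard any depth with $\theta'_j<2^{-Ch}$, for a large constant $C$. This is negligible, because $S\ge\epsilon/D$ whenever there is an arc. So each $\gamma_j$ takes $O(\log h)$ bits.

The rounded coefficients at depth $j$ form an integer vector of length $n_j$ and $\ell_1$ norm $O(4^{j_0-j}n_j)$. There are $2^{O(n_j(1+j_0-j))}$ such vectors. The whole code therefore has
$$O(h)+\sum_{j<j_0}O\big(2^{(d-1)j}(1+j_0-j)+\log h\big)=O(h+m^{d-1})$$
bits. Its error is
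$$O\Big(\frac{L'}m\sum_j2^{-|j-j_0|}\theta'_j\Big).$$

Each dyadic subcube of $F$ is a side of two cubes. So the total error over $F$ is
$$O\Big(\frac Lm\sum_{q,j\ge0}2^{-q}\,2^{-|j-j_0|}\,\theta_{q+j}(F)\Big),$$
where $\theta_j(F)=0$ for $j\ge w$. By Lemma 7, the expected sum over all dense faces is $O(\sqrt h\,S/m)$. □

### 4.6 Wrap-up

*Proof of Theorem 2* Combine (9), Theorem 3(a), and Lemmas 6(a) and 8. The plan found costs at most
$$\mathrm{OPT}_0+\frac\epsilon2S+\mathcal E,$$
where $\mathcal E\ge0$ has expectation $O(\sqrt h\,S/m)+o(S)$. Choose the constant in $m=\Theta(\sqrt h)$ so that this expectation is at most $\epsilon S/8$. Then $\mathcal E\le\epsilon S/2$ with probability at least $3/4$.

By (F1), an anchor lies in some slab with probability $O(h/\Gamma^2)=O(h^{-3})$. So the bound on the opening costs of the raised anchors fails with probability $O(1/h)$.

The running time is $2^{O(h+m^{d-1})}=2^{O(h^{(d-1)/2})}$ times a polynomial, since $d\ge3$. □

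*Proof of Corollary 2* Take $\epsilon$ below the smallest demand value, and use the demand values themselves as $\omega_1,\dots,\omega_{k-1}$. Permit only patterns with $|z_i|\le1$ and no sand, and permit no spills or dumps.

No switch or arc then carries sand, so the dumps in Lemma 6 are zero and no allowance is raised. There are no small or tiny clients, and no demand is rounded. In Sect. 2.2, define $\mathrm{OPT}_X$ with loads at most 1. The same proof now returns a solution with loads at most 1. □

## 5 Discussion

The question in [5] proposed reaching polynomial time through a structure theorem with $O(1/\epsilon)$ portals. We have not proved such a theorem. Our route keeps $\Theta(\sqrt{\log n})$ portals per direction, with $O(1)$ bits each on average, and describes the flow relative to a known solution. This is enough for polynomial time up to dimension three. For $d\ge4$ our algorithm is still quasi-polynomial, and we prove no lower bound here.

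The degree of the polynomial depends on $\epsilon$, and we have not tried to control it. Uniform capacities are used to keep the number of switch types constant, so the proof does not cover arbitrary capacities. The Euclidean norm is used in Lemma 3, through the fact that an orthogonal projection does not lengthen vectors. Extending the result to other norms would need a replacement for that step.
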